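# Cross-validation for a bivariate measure with jumps: a short proof of Sabre's optimality theorem and the condition it needs on the weight

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sabre's theorem asserts the asymptotic optimality of least squares cross-validation for his kernel estimate of the continuous part of a bivariate law with jumps. We give an elementary proof, based on one exponential bound averaged over all splittings of the sample. Only three of his seven assumptions are kept: the weight is bounded, and the average and integrated square errors are each equivalent to the mean integrated square error (MISE), uniformly on a polynomial grid of parameters. We also require that either the weight vanishes at the jumps or the smallest MISE tends to infinity. This condition is automatic for weights continuous at the jumps. Under Sabre's standing assumption $nh^2\to\infty$, it is necessary for the conclusion of his theorem.

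## 1. Introduction

Sabre [13] constructed a kernel estimate of the density of the continuous part of a mixed bivariate law, and in [14] he selected its five smoothing parameters by cross-validation. The main result of [14], Theorem 4.1, concerns laws on $\mathbb R^2$ of the form

$$d\mu=f(z)\,dz+\sum_{m=1}^q a_m\delta_{\omega_m},\qquad a_m>0, \tag{1}$$

where $f$ is nonnegative and uniformly continuous. It says that the cross-validation criterion equals the integrated square error, up to a term free of the parameters and a uniformly negligible remainder. Our purpose is to give a short proof of it.

The criterion is due to Rudemo [12] and Bowman [2]. For laws with a density, its optimality was established by Hall [6], Stone [15] and Marron [9]. The usual proofs separate the remainder into a linear term and a degenerate $U$-statistic. The argument of [14], which follows [9], uses Bernstein's inequality for the first and cumulants of all orders for the second. Nolan and Pollard [11] use the theory of $U$-processes. The more recent works [1, 8] combine Bernstein's inequality with exponential inequalities for degenerate $U$-statistics, which go back to Giné, Latała and Zinn [5].

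The proof below needs neither this separation nor any of these tools. The whole remainder is an average of hold-out errors, each of which is conditionally a sum of independent terms. Their size is controlled by the average square error, and their variance by the integrated square error and the $L^2$ norm of the kernel. The theorem already assumes bounds on these two errors. The saving comes from using those assumptions and the positivity of the kernel, so the proof does not replace the works above in their own generality.

The ingredients are known. Averaging over subsets is a standard decoupling device [4], and its combination with Jensen's inequality follows an idea of Hoeffding [7]. Truncation in the exponent is in the spirit of Catoni [3]. The closest argument for cross-validation is that of van der Vaart, Dudoit and van der Laan [16], who treat procedures that hold out a non-negligible fraction of the data. Exact relations between leave-one-out and leave-$p$-out criteria appear in [1, Lemma 1].

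Section 2 describes the estimate and Section 3 the criterion. Section 4 states the results and compares them with [14]. In particular, it explains a condition (W) on the weight, which is absent from [14] but cannot be avoided. Section 5 contains the proofs and Section 6 an example.

## 2. Kernel estimate of the density function

Let $Z_1,Z_2,\dots$ be independent with law (1). Being integrable and uniformly continuous, $f$ is bounded. Each jump point $\omega_m$ lies in a known block $[\alpha_{1m},\beta_{1m}]\times[\alpha_{2m},\beta_{2m}]$. Put

$$\mathcal A_1=\bigcup_{m=1}^q\big([\alpha_{1m},\beta_{1m}]\times\mathbb R\big)\cup\big(\mathbb R\times[\alpha_{2m},\beta_{2m}]\big),\qquad \mathcal A_0=\mathbb R^2\setminus\mathcal A_1 .$$

The vector of smoothing parameters is

$$H=(H_1,\dots,H_5)=(M^{(1)},M^{(2)},L^{(1)},L^{(2)},1/h),\qquad H_2<H_1,\quad H_4<H_3 .$$

The kernels $K_1,K_2$ are even, continuous, bounded probability densities on $\mathbb R$, nonincreasing on $[0,\infty)$, with finite second moments. The windows $W^{(1)},\dots,W^{(4)}$ are even probability densities vanishing outside $[-1,1]$. They may depend on $n$ and $H$, and they satisfy

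$$W^{(2)}(H_2x)=W^{(1)}(H_1x)\ \text{ for } |x|<1/H_1,\qquad W^{(4)}(H_4y)=W^{(3)}(H_3y)\ \text{ for } |y|<1/H_3 .$$

Define

$$S_n(x)=\frac{H_2\,[W^{(2)}(H_2x)-W^{(1)}(H_1x)]}{1-H_2/H_1},\qquad R_n(y)=\frac{H_4\,[W^{(4)}(H_4y)-W^{(3)}(H_3y)]}{1-H_4/H_3}.$$

(Formula (3) of [14] misprints $R_n$. This is the form used in its Section 5.1.)

The bracket in $S_n$ is zero for $|x|<1/H_1$, and its second term is zero for $|x|>1/H_1$. Hence $S_n$ is an even probability density carried by $[-1/H_2,1/H_2]$. The same holds for $R_n$, with $H_4$. Therefore

$$\Phi_0(x,y)=h^{-2}K_1(x/h)K_2(y/h),\qquad \Phi_1=(S_n\otimes R_n)*\Phi_0$$

are probability densities, even in each variable and bounded by $h^{-2}K_1(0)K_2(0)$. Set $K_H(z,u)=\Phi_r(z-u)$ for $z\in\mathcal A_r$, $r=0,1$. Sabre's estimate and its leave-one-out version are

$$\hat h(z)=\frac1n\sum_{i=1}^nK_H(z,Z_i),\qquad \hat h_{-j}(z)=\frac1{n-1}\sum_{i\ne j}K_H(z,Z_i).$$

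## 3. Estimation of integrated square error

Let $w\ge0$ be a measurable weight, and write $\mu(\varphi)=\int\varphi\,d\mu$. The cross-validation criterion is

$$LS(H)=\int\hat h^2w\,dz-\frac2n\sum_{j=1}^n\hat h_{-j}(Z_j)w(Z_j).$$

The average, integrated and mean integrated square errors, all functions of $H$, are

$$d_A=\frac1n\sum_{j=1}^n\big(\hat h(Z_j)-f(Z_j)\big)^2\frac{w(Z_j)}{f(Z_j)},\qquad d_I=\int(\hat h-f)^2w\,dz,\qquad d_M=E\,d_I .$$

Terms of $d_A$ with $w(Z_j)=0$ count as zero. The definition of $d_A$ presupposes that $f(\omega_m)>0$ whenever $w(\omega_m)>0$. Put

$$R=\frac1n\sum_{j=1}^n(fw)(Z_j)-\mu(fw),\qquad T=-\int f^2w\,dz-2R .$$

(The minus sign in $R$ is misprinted in Section 4 of [14]. We follow its Section 5.2.) The term $T$ does not depend on $H$. Expanding the square in $d_I$ shows that the remainder $\mathcal P=LS(H)-d_I-T$ is

$$\mathcal P=-\frac2n\sum_{j=1}^n\big(\hat h_{-j}(Z_j)-f(Z_j)\big)w(Z_j)+2\int\hat hfw\,dz-2\mu(fw). \tag{2}$$

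## 4. Asymptotic optimality theorem

We keep the first three assumptions of [14], with constants $\kappa>0$, $0<\delta<1$ and $\beta,\beta'\ge0$.

- **a)** $\sup_{H\in\Lambda_n}|d_A/d_M-1|\to0$ a.s.
- **b)** $\sup_{H\in\Lambda_n}|d_I/d_M-1|\to0$ a.s. Here $\operatorname{card}\Lambda_n\le n^{\kappa}$, and every $H\in\Lambda_n$ satisfies $\kappa^{-1}n^\delta\le H_k\le\kappa n^{1-\delta}$ for $k=1,\dots,5$, as well as $H_2<n^{-\beta}H_1$ and $H_4<n^{-\beta'}H_3$.
- **c)** $w\le\kappa$.

For results of the type a) and b), see Marron and Härdle [10]. The condition on the weight is the following.

- **(W)** Either (i) $w(\omega_m)=0$ for every $m$, or (ii) $\min_{H\in\Lambda_n}d_M\to\infty$.

**Theorem 4.1.** *Under a), b), c) and (W),*

$$\lim_{n\to\infty}\ \sup_{H\in\Lambda_n}\left|\frac{LS(H)-d_I-T}{d_M}\right|=0\quad a.s. \tag{3}$$

*In case (i), the supremum is almost surely $O(n^{-\delta}\log n)$.*

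**Corollary 4.1.** *Under the same assumptions, if $\hat H$ minimizes $LS$ over $\Lambda_n$, then $d_I(\hat H)/\min_{H\in\Lambda_n}d_I(H)\to1$ a.s.*

The next result shows that nothing is lost by assuming (W). It is not used in the proof of Theorem 4.1.

**Theorem 4.2.** *Assume a), b) and c).*

1. *If $w$ is continuous at every jump point, then (W) holds.*
2. *If $\min_{H\in\Lambda_n}nh^2\to\infty$, then (3) implies (W).*

**Comparison with [14].** There, (3) is stated without (W) and under four further assumptions d)–g), which concern $f$, the bias, the variance and multiple integrals of the kernel. As printed, that list cannot be satisfied. Assumption f) makes one integral equivalent to both $C'H_1$ and $C'H_2$, whereas Section 2 of [14] requires $H_2/H_1\to0$.

We make no use of this contradiction and simply drop d)–g). Since $nh^2\to\infty$ is a standing assumption of [14], Theorems 4.1 and 4.2 prove (3) in every case of that setting in which it is true, however d)–g) are amended. Section 6 gives a case in which it is false.

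## 5. Proofs

The letters $c,C$ denote positive constants that may change from line to line. They do not depend on $n$, on $H\in\Lambda_n$ or on the sample. We write $|t|$ for the maximum norm on $\mathbb R^2$, and

$$N=n\,d_M,\qquad g(z,u)=K_H(z,u)-f(z).$$

Since $h$, $1/H_2$ and $1/H_4$ are at most $\kappa n^{-\delta}$, there is a constant $C$ such that

$$\int_{|t|\le Cn^{-\delta}}\Phi_r(t)\,dt\ge\tfrac12,\qquad r=0,1. \tag{4}$$

### 5.1. A variance bound

The following lemma is a form of the usual lower bound for the variance of a kernel estimate. It takes the place of the discarded assumptions.

**Lemma 5.1.** *Suppose that $w$ is bounded and $\int fw\,dz>0$. For $n$ large and all $H\in\Lambda_n$,*

$$N\ge cn^{2\delta}\qquad\text{and}\qquad \sup_u\int g(z,u)^2w(z)f(z)\,dz\le CN .$$

*Proof.* Take any $r$ with $\int_{\mathcal A_r}fw\,dz>0$. There are $\eta>0$ and a set $D\subset\mathcal A_r$ of finite positive area on which $w\ge\eta$ and $f\ge2\eta$. Choose $\rho>0$ such that $f(z-t)\ge\eta$ for $z\in D$ and $|t|\le\rho$. The bias-variance decomposition and the inequality $g^2\ge K_H^2/2-f^2$ give

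$$N=\int\Big[\operatorname{Var}g(z,Z_1)+n\big(Eg(z,Z_1)\big)^2\Big]w\,dz\ \ge\ \eta\int_DE\,g(z,Z_1)^2\,dz\ \ge\ c\int_{|t|\le\rho}\Phi_r^2\,dt-C .$$

By monotonicity, $|x|^3K_i(x)\le3\int_0^{|x|}s^2K_i(s)\,ds\le C$, so $\Phi_0(t)\le Ch$ for $|t|>\rho/2$. For $n$ large it follows that $\Phi_r(t)\le1$ for $|t|>\rho$, and so $\int_{|t|>\rho}\Phi_r^2\,dt\le1$. Together with (4) and the Cauchy–Schwarz inequality, this yields

$$cn^{2\delta}\le\int\Phi_r^2\,dt\le C(N+1).$$

The first claim follows. Moreover, $\int_{\mathcal A_r}g(z,u)^2wf\,dz\le C\int\Phi_r^2\,dt+C\le CN$. A region $\mathcal A_r$ with $\int_{\mathcal A_r}fw\,dz=0$ contributes nothing, so the second claim follows too. ∎

### 5.2. Proof of Theorem 4.1

From the limits in a) and b) we use only that, almost surely, for $n$ large,

$$d_A\le2d_M\quad\text{and}\quad d_I\le2d_M\qquad\text{for all }H\in\Lambda_n. \tag{5}$$

**Case (i).** Here $w\,d\mu=wf\,dz$. If $\int fw\,dz=0$, then $\mathcal P=0$ a.s. by (2). So we may assume that Lemma 5.1 applies.

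*Splitting the sample.* For $I\subset\{1,\dots,n\}$, put

$$\varphi_I(z)=\frac{w(z)}n\sum_{i\in I}g(z,Z_i),$$

and let $\langle\cdot\rangle$ denote the average over all $2^n$ subsets $I$. For $i\ne j$, a quarter of the subsets contain $i$ and not $j$. Thus (2) becomes

$$\Big\langle\sum_{j\notin I}\big[\varphi_I(Z_j)-\mu(\varphi_I)\big]\Big\rangle=-\frac{n-1}8\,\mathcal P. \tag{6}$$

Similarly, a quarter of the subsets contain two given indices and half contain one given index, so

$$\langle\varphi_I^2\rangle=\frac{w^2}4\Big[(\hat h-f)^2+\frac1{n^2}\sum_{i=1}^ng(\cdot,Z_i)^2\Big].$$

Also $|\varphi_I|\le w(\hat h+f)\le w|\hat h-f|+C$, because $K_H\ge0$. When $n$ is large and (5) holds, these two facts and Lemma 5.1 give

$$n\langle\mu(\varphi_I^2)\rangle\le C(nd_I+N)\le CN,\qquad \max_{I,j}|\varphi_I(Z_j)|\le C\sqrt{nd_A}+C\le C_0\sqrt N, \tag{7}$$

where $C_0$ is a fixed nonrandom constant.

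*The exponential bound.* For $s=\pm1/(C_0\sqrt N)$, define

$$\xi_I=\sum_{j\notin I}\Big[\min\{s\varphi_I(Z_j),1\}-s\mu(\varphi_I)-s^2\mu(\varphi_I^2)\Big].$$

Given $(Z_i)_{i\in I}$, the function $\varphi_I$ is fixed and the summands are independent. We have $e^{\min\{x,1\}}\le1+x+x^2$ for all real $x$. So the exponential of each summand has conditional mean at most $(1+y)e^{-y}\le1$, where $y=s\mu(\varphi_I)+s^2\mu(\varphi_I^2)$. Hence $Ee^{\xi_I}\le1$, and Jensen's inequality gives

$$Ee^{\langle\xi_I\rangle}\le\langle Ee^{\xi_I}\rangle\le1 .$$

By Markov's inequality, $P\big(\langle\xi_I\rangle>(\kappa+2)\log n\big)\le n^{-\kappa-2}$. There are at most $2n^\kappa$ pairs $(H,s)$. By the Borel–Cantelli lemma, almost surely for $n$ large, $\langle\xi_I\rangle\le(\kappa+2)\log n$ for all of them.

*Conclusion.* By (7), each minimum in $\xi_I$ equals $s\varphi_I(Z_j)$, almost surely for $n$ large. Using (6) with both signs of $s$, and then (7), we obtain

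$$\frac{(n-1)\,|\mathcal P|}{8C_0\sqrt N}\le(\kappa+2)\log n+\frac{n\langle\mu(\varphi_I^2)\rangle}{C_0^2N}\le C\log n .$$

Therefore $|\mathcal P|/d_M\le CN^{-1/2}\log n\le Cn^{-\delta}\log n$ for all $H\in\Lambda_n$.

**Case (ii).** Since $0\le\hat h_{-j}\le2\hat h$, formula (2) and the Cauchy–Schwarz inequality give

$$|\mathcal P|\le\frac4n\sum_{j=1}^n\big(|\hat h-f|\,w\big)(Z_j)+2\int|\hat h-f|\,fw\,dz+C\le C\big(\sqrt{d_A}+\sqrt{d_I}+1\big).$$

By (5) and (ii), this is $o(d_M)$ uniformly on $\Lambda_n$. ∎

### 5.3. Proof of Corollary 4.1

By (3) and b), $\varepsilon_n=\sup_{H\in\Lambda_n}|\mathcal P|/d_I\to0$ a.s. For every $H\in\Lambda_n$,

$$(1-\varepsilon_n)\,d_I(\hat H)\le LS(\hat H)-T\le LS(H)-T\le(1+\varepsilon_n)\,d_I(H).$$

It remains to minimize over $H$. ∎

### 5.4. Proof of Theorem 4.2

**Part 1.** Suppose that (i) fails, so that $w(\omega)>0$ at a jump point $\omega$ of mass $a$. For $\rho$ small, the square $Q=\omega+(0,\rho)^2$ lies in a single region $\mathcal A_r$, and $w\ge w(\omega)/2$ on $Q$.

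On $Q$ we have $E\hat h(z)\ge a\Phi_r(z-\omega)$. By (4) and symmetry, $\int_QE\hat h\,dz\ge a/8$ for $n$ large. Also $\int_Qf\,dz\le a/16$ for $\rho$ small. Thus, for $n$ large and all $H\in\Lambda_n$,

$$d_M\ge\frac{w(\omega)}2\int_Q(E\hat h-f)^2dz\ge\frac{w(\omega)}{2\rho^2}\Big(\frac a{16}\Big)^2 .$$

Since $\rho$ is arbitrarily small, (ii) holds.

**Part 2.** Suppose that (W) fails. Then $w(\omega)>0$, and hence $f(\omega)>0$, at a jump point $\omega$ of mass $a$. Moreover, along a subsequence we can choose $H\in\Lambda_n$ with $d_M$ bounded. We work with these $n$ and $H$.

Let $w_0$ equal $0$ at the jump points and $w$ elsewhere, and let $\mathcal P_0$ be the corresponding remainder. Replacing $w$ by $w_0$ leaves $d_I$ and $d_M$ unchanged and does not increase $d_A$. So (5) still holds, and the proof of case (i) gives $\mathcal P_0\to0$ a.s.

Let $\nu_n$ be the number of observations equal to $\omega$. Each index is left out at most once in the sum $\sum_{j:Z_j=\omega}\hat h_{-j}(\omega)$, so this sum is at least $(\nu_n-1)\hat h(\omega)$. By (2) and the strong law of large numbers, almost surely,

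$$\mathcal P=\mathcal P_0-\frac2n\sum_{j=1}^n\hat h_{-j}(Z_j)(w-w_0)(Z_j)+o(1)\le-2w(\omega)\,\frac{\nu_n-1}n\,\hat h(\omega)+o(1),$$

and $\nu_n/n\to a$.

By (4) and the continuity of $f$, we have $E\hat h(\omega)\ge f(\omega)/3$ for $n$ large. Since $0\le K_H\le Ch^{-2}$, we also have $\operatorname{Var}\hat h(\omega)\le C\,E\hat h(\omega)/(nh^2)$. Chebyshev's inequality gives $P\big(\hat h(\omega)\ge f(\omega)/6\big)\to1$. Hence $P(\mathcal P\le-c)\to1$ for some $c>0$. As $d_M$ is bounded, (3) fails. ∎

## 6. Example

This example shows that the assumptions of Theorem 4.1 can be met, and that (W) does not follow from a)–c).

Take one jump of mass $1/2$ at the origin, with block $[-1,1]^2$, and let $D=[2,3]^2$. For a small $\gamma>0$, choose a continuous, compactly supported $f\ge0$ of integral $1/2$, equal to $\gamma$ near the origin and to $\gamma x^2$ near $D$. Take $K_1(x)=K_2(x)=(1-|x|)_+$, all windows equal to $\frac12\mathbf 1_{[-1,1]}$, and

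$$\Lambda_n=\{(n^{1/20},\,n^{1/30},\,n^{1/20},\,n^{1/30},\,n^{1/10})\}.$$

Since $h<1/H_1$, we have $\Phi_1(0)=0$. For $n$ large, the bias is therefore $0$ at the origin. On $D$ it equals $b_n=\gamma h^2/6=\gamma n^{-1/5}/6$.

Hoeffding's inequality [7] says that the mean of $n$ independent variables with values in $[0,B]$ differs from its expectation by more than $t$ with probability at most $2e^{-2nt^2/B^2}$. Here $B=n^{1/5}$, so

$$P\big(|\hat h(z)-E\hat h(z)|>n^{-1/4}\big)\le2\exp(-2n^{1/10}).$$

Apply this at the origin and on a grid of mesh $1/n$ in $D$. On $D$, both $\hat h$ and $E\hat h$ have Lipschitz constant $O(n^{3/10})$. By the Borel–Cantelli lemma, almost surely,

$$\hat h-f=b_n(1+o(1))\ \text{ uniformly on } D,\qquad \hat h(0)-f(0)=o(b_n).$$

In addition, $\operatorname{Var}\hat h(z)\le n^{-3/5}=o(b_n^2)$, and $n^{-1}\sum_{j:Z_j\in D}1/f(Z_j)\to1$ a.s. Consequently $d_A\sim d_I\sim d_M\sim b_n^2$ for both weights

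$$w=\mathbf 1_D\qquad\text{and}\qquad w=\mathbf 1_D+\mathbf 1_{\{0\}} .$$

Both satisfy a)–c). The first satisfies (W), so (3) holds. The second does not, so (3) fails by Theorem 4.2.

The discarded assumptions of [14] do not separate these two cases. The bounds d) and e), on $f$ and on the bias, hold for both weights. Assumptions f) and g) involve only Lebesgue integrals, which are the same for both.

## 7. Conclusions

Under a)–c) and (W), Sabre's theorem follows from a variance bound, the splitting identity (6) and one exponential estimate. When the weight vanishes at the jump points, the proof also bounds the relative remainder by $O(n^{-\delta}\log n)$. This case can be arranged without knowing the jump points exactly, by taking $w=0$ on the known blocks.

## 8. References

[1] S. Arlot and M. Lerasle 2016 Choice of $V$ for $V$-fold cross-validation in least-squares density estimation, *J. Mach. Learn. Res.*, **17**, 1–50.

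[2] A. W. Bowman 1984 An alternative method of cross-validation for the smoothing of density estimates, *Biometrika*, **71**, 353–360.

[3] O. Catoni 2012 Challenging the empirical mean and empirical variance: a deviation study, *Ann. Inst. H. Poincaré Probab. Statist.*, **48**, 1148–1185.

[4] V. H. de la Peña and E. Giné 1999 *Decoupling: From Dependence to Independence* (Springer, New York).

[5] E. Giné, R. Latała and J. Zinn 2000 Exponential and moment inequalities for $U$-statistics, arXiv:math/0003228.

[6] P. Hall 1983 Large sample optimality of least squares cross-validation in density estimation, *Ann. Statist.*, **11**, 1156–1174.

[7] W. Hoeffding 1963 Probability inequalities for sums of bounded random variables, *J. Amer. Statist. Assoc.*, **58**, 13–30.

[8] M. Lerasle, N. Magalhães and P. Reynaud-Bouret 2015 Optimal kernel selection for density estimation, arXiv:1511.02112.

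[9] J. S. Marron 1987 A comparison of cross-validation techniques in density estimation, *Ann. Statist.*, **15**, 152–162.

[10] J. S. Marron and W. Härdle 1986 Random approximations to some measures of accuracy in nonparametric curve estimation, *J. Multivariate Anal.*, **20**, 91–113.

[11] D. Nolan and D. Pollard 1987 $U$-processes: rates of convergence, *Ann. Statist.*, **15**, 780–799.

[12] M. Rudemo 1982 Empirical choice of histograms and kernel density estimators, *Scand. J. Statist.*, **9**, 65–78.

[13] R. Sabre 2003 Nonparametric density estimation of continuous part of a mixed measure, *Statistica*, **LXIII**, 441–467.

[14] R. Sabre, *Cross-validation method for bivariate measure with certain mixture*.

[15] C. J. Stone 1984 An asymptotically optimal window selection rule for kernel density estimates, *Ann. Statist.*, **12**, 1285–1297.

[16] A. W. van der Vaart, S. Dudoit and M. J. van der Laan 2006 Oracle inequalities for multi-fold cross validation, *Statist. Decisions*, **24**, 351–371.
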